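# Pooling Misspecified Models in Linear Contextual Bandits with Adaptive Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection aims to match the guarantee of the best of several models. We show that for nested, misspecified linear models this target is polynomially too weak, and we determine the right one. We consider bounded stochastic rewards, uniform approximation errors, and action sets chosen by an adaptive adversary from a finite set of any size. For two models with known error bounds, we find the minimax regret in the worst case over features, up to logarithms, for all dimensions and errors. For hierarchies whose $d$-dimensional model has error $d^{-\alpha}$, we find it for every $\alpha>1/2$. The rate has phase transitions at $\alpha=1$ and $\alpha=2$, and always improves on the best single-model bound. The $\sqrt d$ amplification of misspecification disappears exactly when $\alpha\ge2$. We also determine the price of not knowing $\alpha$. Our learners are obtained from Thompson sampling by minimax duality, and we do not give an efficient implementation.

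## 1. Introduction

A linear bandit model of dimension $d$ and uniform error $\varepsilon$ supports regret
$$\tilde O\big(d\sqrt T+\sqrt d\,\varepsilon T\big),\tag{1}$$
and neither term can be improved (Lattimore et al., 2020). In practice one has several models, the larger ones being more accurate. Dynamic Balancing (Cutkosky et al., 2021) handles this by running one learner per model and comparing each with a candidate regret bound. Its applications treat an unknown dimension, also with adversarial contexts, and separately an unknown approximation error. When both vary, the natural goal is the smallest of the bounds (1).

That goal presumes that models are best used one at a time. We show that they are not. A large model can correct the amplified error of a small one for much less than it costs to learn the large model. In the setting of Section 2, we obtain the following matching upper and lower bounds.

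- **Two models.** Take a model of dimension $d$ and error $\varepsilon$ inside an exact model of dimension $D$. The minimax regret is the smallest of $T$, the two bounds (1), and $d\sqrt T+\varepsilon T+(dD\varepsilon T^2)^{1/3}$. For $D=d^{3/2}$ and $\varepsilon=d/\sqrt T$, each model alone gives $d^{3/2}\sqrt T$, while together they give $d^{7/6}\sqrt T$.
- **Hierarchies.** For errors $d^{-\alpha}$ with $\alpha>1/2$, the minimax regret is $\tilde\Theta(T^{(1+\kappa)/(2+\kappa)})$, with $\kappa$ given in (2) below.
- **Adaptation.** When $\alpha$ is unknown, regret $B\ge\sqrt T$ on the smallest model forces regret $\tilde\Omega(TB^{-1/(1+\kappa)})$ at rate $\alpha$. One learner attains this trade-off for all $\alpha>1/2$ at once.

The upper bounds also cover fixed action sets and i.i.d. contexts. The lower bounds use an adaptive adversary.

**Related work.** Corralling and balancing (Agarwal et al., 2017; Pacchiano et al., 2020; Cutkosky et al., 2021) compete with the best base learner. Trade-offs between nested classes were established by Lattimore (2015), Hadiji (2019), Marinov and Zimmert (2021), and Zhu and Nowak (2022). The $\sqrt d$ amplification goes back to Du et al. (2020) and Lattimore et al. (2020), and Foster et al. (2020) attain (1) with $\varepsilon$ unknown. Maran and Szepesvári (2026) sharpen the amplification for kernel classes and discuss the regret floor it can leave along nested families. Jin (2026) studies adaptive action sets for a single model.

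Our analysis builds on the information ratio (Russo and Van Roy, 2016), its rate–distortion form (Dong and Van Roy, 2018), and minimax duality (Bubeck et al., 2015). Decomposing a measure through a Gaussian channel is due to Eldan (2020) and El Alaoui and Montanari (2022). We choose the channel by a variational problem whose value serves as a potential, and we combine its optimality condition with Pisier's K-convexity theorem.

## 2. Setting and Assumptions

Let $\mathcal Z$ be a finite set of context–action pairs, which we call actions, and let $f:\mathcal Z\to[-1,1]$ be unknown. In each round $t\le T$, an adversary presents a nonempty set $A_t\subseteq\mathcal Z$. This set may depend on $f$ and on all earlier actions and rewards. The learner picks $z_t\in A_t$ and receives $r_t\in[-1,1]$ with conditional mean $f(z_t)$. The horizon $T\ge2$ is known, and
$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Big(\max_{z\in A_t}f(z)-f(z_t)\Big).$$
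Randomized rounding lets us assume that $r_t\in\{\pm1\}$.

We write $\|\cdot\|$ for the uniform norm on $\mathcal Z$. A *model* is a known subspace $V\subseteq\mathbb R^{\mathcal Z}$, and its *error* is $\mathrm{dist}(f,V)=\min_{v\in V}\|f-v\|$. A *hierarchy* is a chain $V^1\subseteq V^2\subseteq\cdots$ with $\dim V^d\le d$. It defines the classes
$$\mathcal F^\alpha=\{f:\ \|f\|\le1,\ \mathrm{dist}(f,V^d)\le d^{-\alpha}\text{ for all }d\ge1\}.$$
The *minimax regret* is the best worst-case regret a learner can guarantee, maximized over $\mathcal Z$ and over models of the given dimensions.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of $T$ and of the dimensions, but never of $|\mathcal Z|$. We use $C,c$ for absolute constants. For a distribution $q$ on $\mathcal Z$, let $q[u]=\sum_zq(z)u(z)$ and $|u|_q^2=q[u^2]$.

## 3. Regret Guarantees

**Theorem 1 (Two models).** *Let $V_1\subseteq V_2$ have dimensions at most $d\le D$ and errors at most $\varepsilon\ge\varepsilon'$, where $\varepsilon,\varepsilon'\in[0,1]$ are known. The minimax regret is $\tilde\Theta(\min\{T,U_1,U_2,U_3\})$, where*
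$$U_1=d\sqrt T+\sqrt d\,\varepsilon T,\qquad U_2=D\sqrt T+\sqrt D\,\varepsilon'T,$$
$$U_3=d\sqrt T+\varepsilon T+(dD\varepsilon T^2)^{1/3}+\sqrt D\,\varepsilon'T.$$

For hierarchies, define the continuous, strictly decreasing function
$$\kappa(\alpha)=\begin{cases}\dfrac1\alpha+\dfrac2{2\alpha-1},&1/2<\alpha\le1,\\[2mm]\dfrac3{2\alpha-1},&1\le\alpha\le2,\\[2mm]\dfrac2\alpha,&\alpha\ge2.\end{cases}\tag{2}$$

**Theorem 2 (Unknown approximation rate).** *Let $\sqrt T\le B\le T$.*

*(i) For every hierarchy there is a learner such that, for all $\alpha>1/2$ and all $f\in\mathcal F^\alpha$,*
$$\mathrm{Reg}(T)=\tilde O\big(B+TB^{-1/(1+\kappa(\alpha))}\big).$$
*In particular, its regret is $\tilde O(B)$ when $f\in V^1$.*

*(ii) For every $\alpha>1/2$ there is a hierarchy on which any learner with regret at most $B$ for all $f\in V^1$ has regret $\tilde\Omega(TB^{-1/(1+\kappa(\alpha))})$ for some $f\in\mathcal F^\alpha$. The constant may depend on $\alpha$.*

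Since $V^1\cap[-1,1]^{\mathcal Z}\subseteq\mathcal F^\alpha$, taking $B=T^{(1+\kappa)/(2+\kappa)}$ in both parts gives the rate for known $\alpha$.

**Corollary 3 (Minimax rate).** *For fixed $\alpha>1/2$, the minimax regret over $\mathcal F^\alpha$ is $\tilde\Theta(T^{(1+\kappa(\alpha))/(2+\kappa(\alpha))})$.*

Minimizing (1) over $d$ gives the same expression with $4/(2\alpha-1)$ in place of $\kappa(\alpha)$, which is always larger. For example, pooling improves $T^{5/6}$ to $T^{4/5}$ at $\alpha=1$. The unamplified bound $\min_d(d\sqrt T+d^{-\alpha}T)$ corresponds to $2/\alpha$, so it is attainable exactly when $\alpha\ge2$.

## 4. From Certificates to Learners

Our upper bounds use the following property, which plays the role of a candidate regret bound.

**Definition 4 (Certificate).** A class $\mathcal F$ has a *$(\Gamma,\Delta)$-certificate* if each finitely supported distribution $\mu$ on $\mathcal F$ can be assigned a number $\Phi(\mu)\in[0,\Gamma]$ and a function $\iota_\mu:\mathcal Z\to[0,\infty)$ such that, for $f\sim\mu$:

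(a) If a finite-valued observation $O$ includes a $\pm1$ reward for a fixed action $z$, then $\Phi(\mu)-\mathbb E\Phi(\mu(\cdot\mid O))\ge\iota_\mu(z)$.

(b) If $z^\star$ has law $q$ and any joint distribution with $f$, then $\mathbb E[(f-\mathbb Ef)(z^\star)]\le\Delta+\sqrt{q[\iota_\mu]}$.

**Theorem 5.** *Let $\mathcal F_1,\dots,\mathcal F_J$ have $(\Gamma_i,\Delta_i)$-certificates, and let $B>0$. There is a learner such that, for all $i$ and all $f\in\mathcal F_i$,*
$$\mathrm{Reg}(T)\le\sqrt{2JT\ln J}+JB+T\Delta_i+T\Gamma_i/B.\tag{3}$$

*Proof.* Consider a finitely supported prior on triples consisting of an index $\mathbf i$, a function $f\in\mathcal F_{\mathbf i}$, and an environment. Condition on the history including $A_t$, and let $z^\star$ maximize $f$ on $A_t$.

Let $p_i$ be the posterior probability that $\mathbf i=i$. Given $\mathbf i=i$, let $\mu_i$ and $q_i$ be the laws of $f$ and $z^\star$, and let $\bar f_i$ be the mean of $f$. Put $\bar f=\sum_ip_i\bar f_i$. Thompson sampling plays $z_t\sim q=\sum_ip_iq_i$. Its regret in this round is
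$$\sum_ip_i\,\mathbb E[(f-\bar f_i)(z^\star)\mid\mathbf i=i]+\sum_ip_i\,q_i[\bar f_i-\bar f].$$

Because $p_iq_i\le q$, the Cauchy–Schwarz and Pinsker inequalities bound the second sum by
$$\Big(J\sum_ip_i\,q[(\bar f_i-\bar f)^2]\Big)^{1/2}\le\sqrt{2J\,I(\mathbf i;z_t,r_t)}.$$
By the chain rule, these terms total at most $\sqrt{2JT\ln J}$ in expectation.

By (b), the first sum is at most
$$\sum_i\Big(p_i\Delta_i+\sqrt{p_i\,q[\iota_{\mu_i}]}\Big)\le\sum_i\Big(p_i\Delta_i+\frac BT+\frac TB\,p_i\,q[\iota_{\mu_i}]\Big).$$
Apply (a) conditionally on $\mathbf i=i$ and $z_t$, with $O=(r_t,A_{t+1})$. Telescoping gives $\mathbb E\sum_tp_i\,q[\iota_{\mu_i}]\le\mathbb P(\mathbf i=i)\Gamma_i$. The Bayesian regret is therefore at most the prior mean of the right side of (3).

There are finitely many deterministic learners. By the minimax theorem, for any finite set of triples some mixture of them satisfies (3) on that set. The mixtures form a compact simplex, so one mixture satisfies (3) for all triples. ∎

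The certificates are built as follows. We observe the parameter of a $d$-dimensional model through an imaginary Gaussian channel that carries about $d/\lambda$ nats. The larger model pays for learning the channel output. For a suitably chosen channel, the uncertainty left after seeing the output amplifies errors by only $\lambda\log D$, in place of $\sqrt d$.

## 5. Conclusions

With adaptive action sets, the best use of nested misspecified linear models is to pool them. We have determined the gain for any two models and for polynomial hierarchies. We leave open efficient algorithms, arbitrary error sequences, and the rate for fixed action sets when $\alpha<2$. Our lower bound does not settle the last question: on a fixed union of blocks, the relevant block can be found cheaply (Maiti et al., 2026).

## A. Technical Lemmas

### A.1. Cited Results

**K-convexity** (Pisier, 1989, Theorem 2.5, together with John's theorem). Let $g$ be a standard Gaussian vector, and let $\Psi(g)$ take values in a normed space of dimension at most $D$, with $\|\Psi\|\le\eta$. Then
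$$\mathbb E\Big\|\sum_ig_i\,\mathbb E[g_i\Psi(g)]\Big\|\le\mathsf K\eta,\qquad\mathsf K=C\ln(2D).\tag{4}$$

**Gradient of mutual information** (Palomar and Verdú, 2006, applied conditionally on $U$). Let $\theta$ be bounded, let $(\theta,U)$ be independent of $g$, and put $Y=\theta+P^{-1/2}g$ with $P\succ0$. Then
$$\nabla_P\,I(\theta;Y\mid U)=\tfrac12\,\mathbb E\,\mathrm{Cov}(\theta\mid Y,U).\tag{5}$$

### A.2. Ancillary Lemmas

For a variable $U$ generated from $f$ using fresh randomness, put $\sigma_U^2(z)=\mathrm{Var}(\mathbb E[f(z)\mid U])$.

**Lemma 6.** *For $O$ as in Definition 4(a), $I(f;U)-I(f;U\mid O)\ge\sigma_U^2(z)/2$.*

*Proof.* The variables $U$ and $O$ are independent given $f$, so the left side equals $I(U;O)$. This is at least the information between $U$ and the reward. Pinsker's inequality completes the proof. ∎

**Lemma 7** (Russo and Van Roy, 2016). *Let $w$ be a random element of a fixed subspace of $L^2(q)$ of dimension at most $k$. For any jointly distributed $Z\sim q$, $\mathbb E\,w(Z)\le(k\,\mathbb E|w|_q^2)^{1/2}$.*

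*Proof.* For an orthonormal basis $(e_i)$, we have $w(Z)\le|w|_q(\sum_ie_i(Z)^2)^{1/2}$ and $\mathbb E\sum_ie_i(Z)^2\le k$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 8 (Projections that do not amplify Gaussian errors).** *Let $\zeta$ be a centered Gaussian element of $L^2(q)$ of rank at most $D$, and let $V$ be a subspace of dimension at most $d$. There is a subspace $W\supseteq V$ of dimension at most $d(3+\log_2D)$ with the following property. The orthogonal projection $Q$ onto $W^\perp$ satisfies*
$$|\mathbb E(Q\zeta)(Z)|\le4\,\mathbb E\|\zeta\|$$
*for every $Z\sim q$ jointly distributed with $\zeta$.*

*Proof.* For a covariance operator $\Sigma$, let $\omega(\Sigma)$ be the supremum of $|\mathbb E\eta(Z)|$ over couplings of $\eta\sim N(0,\Sigma)$ and $Z\sim q$. Adding an independent Gaussian shows that $\omega$ is monotone. Splitting $\eta$ into two Gaussians shows that it is subadditive.

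Let $\Sigma$ be the covariance of $\zeta$, let $s^2$ be its largest eigenvalue, and let $\Pi$ project onto its range. Round each positive eigenvalue up to the nearest number $s^24^{-b}$ with $b\in\{0,\dots,\lceil\log_2D\rceil\}$. The resulting operator satisfies
$$\Sigma\preceq\tilde\Sigma\preceq4\Sigma+(s/D)^2\Pi,$$
and it has at most $3+\log_2D$ eigenspaces.

Let $W$ be the sum of the projections of $V$ onto these eigenspaces. Then $Q$ commutes with $\tilde\Sigma$, so $Q\Sigma Q\preceq\tilde\Sigma$. Using Lemma 7 for the last term,
$$\omega(Q\Sigma Q)\le\omega(4\Sigma)+\omega\big((s/D)^2\Pi\big)\le2\,\mathbb E\|\zeta\|+s.$$
Finally, $s\sqrt{2/\pi}\le\mathbb E|\zeta|_q\le\mathbb E\|\zeta\|$. ∎

### A.3. The Channel Potential

Let $V_1,\dots,V_M$ be subspaces of a model $V$, with $\dim V_j\le d_j\le D$ and $\dim V\le D$. By John's theorem, each $V_j$ has a Euclidean norm with $\|v\|\le|v|\le\sqrt D\|v\|$. Covariances on $V_j$ refer to this norm.

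Let $\theta_j=\theta_j(f)\in V_j$ satisfy $\|\theta_j\|\le4$. Fix weights $c_j>0$ and parameters $0<\lambda_j\le d_j$, and put $\bar c_j=\sum_{m\le j}c_m$ and $\tau=1/(T\sqrt D)$. Given covariances $N_j\succ0$, draw independent $\xi_j\sim N(0,N_j)$ and set
$$Y_j=\theta_j+\xi_j,\qquad Y_{\ge m}=(Y_m,\dots,Y_M).$$

**Lemma 9.** *For each finitely supported law $\mu$ of $f$, the $N_j$ can be chosen so that the following hold.*

*(i) $N_j=\lambda_j\bar S_j+\tau^2I$, where $\bar S_j=\sum_{m\le j}(c_m/\bar c_j)\,\mathbb E\,\mathrm{Cov}(\theta_j\mid Y_{\ge m})$.*

*(ii) Definition 4(a) holds with $\iota_\mu=\sum_mc_m\sigma^2_{Y_{\ge m}}$, for a potential satisfying*
$$0\le\Phi\le C\ln(DT)\sum_j\bar c_jd_j/\lambda_j.$$

*(iii) If $e=e(f)\in V$ has $\|e\|\le\eta$, and $m\le j$, then*
$$\mathbb E\big\|\,[\mathbb E\,\mathrm{Cov}(e,\theta_j\mid Y_{\ge m})]\,N_j^{-1}\xi_j\big\|\le\mathsf K\eta.$$
*Moreover, $\mathbb E\|\tau^2N_j^{-1}\xi_j\|\le1/T$.*

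*Proof.* Write $P_j=N_j^{-1}$ and define
$$F(\mu,P)=2\sum_mc_m\,I(f;Y_{\ge m})+\sum_j\frac{\bar c_j}{\lambda_j}\Big(\mathrm{tr}(\tau^2P_j)-\ln\det(\tau^2P_j)\Big).$$
This function is nonnegative and continuous in $P$. It diverges when an eigenvalue of some $P_j$ tends to $0$ or $\infty$. Hence it has a minimizer $P$, which we use, and we let $\Phi(\mu)$ be the minimum.

(i) By the chain rule and (5), stationarity in $P_j$ reads
$$\bar c_j\bar S_j+(\bar c_j/\lambda_j)(\tau^2I-N_j)=0.$$

(ii) Take $P_j=I/(16D)$. Each channel then carries at most $1/2$ nat, because $|\theta_j|^2\le16D$. Since $\lambda_j\le d_j$, this gives the bound on $\Phi$.

For the decrease, keep the minimizer $P$ of $\mu$ after observing $O$. Then
$$\Phi(\mu)-\mathbb E\Phi(\mu(\cdot\mid O))\ge2\sum_mc_m\big(I(f;Y_{\ge m})-I(f;Y_{\ge m}\mid O)\big),$$
and Lemma 6 applies.

(iii) Let $\hat e=\mathbb E[e\mid Y_{\ge m}]$. We have $\xi_j=Y_j-\theta_j$, and $\xi_j$ is independent of $e$. Therefore
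$$\mathbb E[\hat e\,\xi_j^\top]=\mathbb E[e\,\theta_j^\top]-\mathbb E[\hat e\,\theta_j^\top]=\mathbb E\,\mathrm{Cov}(e,\theta_j\mid Y_{\ge m}).$$
Apply (4) with $g=N_j^{-1/2}\xi_j$ and $\Psi=\mathbb E[\hat e\mid g]$.

Lastly, (i) gives $N_j\succeq\tau^2I$, so $\mathbb E|\tau^2N_j^{-1}\xi_j|^2\le\tau^2D=T^{-2}$. ∎

## B. Regret Analysis for Two Models

**Lemma 10.** *For every $\lambda\in[1,d]$, the class in Theorem 1 has a certificate with*
$$\Gamma=\tilde O\big(d^2+dD/\lambda\big),\qquad\Delta=\tilde O\big(\lambda(\varepsilon+1/T)+\sqrt D\,\varepsilon'\big).$$

*Proof.* Let $v_2$ be a best approximation of $f$ in $V_2$. Fix a $1/T$-net of $\{v\in V_1:\|v\|\le2\}$ with at most $(5T)^d$ elements. Choose $v_1$ from it with $\|f-v_1\|\le\eta:=\varepsilon+1/T$.

Apply Lemma 9 with the single channel $Y=v_1+\xi$, weight $D$ and parameter $\lambda$. Define
$$u=v_1-\mathbb E[v_1\mid Y]=\mathbb E[\xi\mid Y]-\xi,\qquad w=\mathbb E[v_2\mid Y]-\mathbb Ev_2.$$
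Then $\|f-\mathbb Ef-u-w\|\le4\eta$. We bound the contributions of $w$ and $u$ in turn.

*The revealed part.* For each $z$ we have $\mathbb Ew(z)^2\le(\sigma_Y(z)+\varepsilon')^2$. By Lemma 7,
$$\mathbb E\,w(z^\star)\le\sqrt{D\,q[\sigma_Y^2]}+\sqrt D\,\varepsilon'.$$

*The residual.* Put $S=\mathbb E[uu^\top]$ and $G=\mathbb E[v_2u^\top]=\mathbb E\,\mathrm{Cov}(v_2,v_1\mid Y)$. By Lemma 9(i), the noise covariance is $N=\lambda S+\tau^2I$. Define $L=\lambda GN^{-1}:V_1\to V_2$, a ridge regression of $v_2$ on $u$. Then
$$L-I=\lambda(G-S)N^{-1}-\tau^2N^{-1}.$$
Jensen's inequality and Lemma 9(iii), with $e=v_2-v_1$, give
$$\mathbb E\|Lu-u\|\le2\,\mathbb E\|(L-I)\xi\|\le4\lambda\mathsf K\eta+2/T.$$

Now fix $z$, and let $X=\mathbb E[v_2(z)\mid v_1]-\mathbb Ev_2(z)$. The variable $u$ is centered and is a function of $(v_1,\xi)$. Hence $(Lu)(z)=\langle b,u\rangle$ with $b=\lambda N^{-1}\mathbb E[Xu]$, and
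$$\mathbb E\langle b,u\rangle^2=b^\top Sb\le b^\top(N/\lambda)b=\mathbb E[X\langle b,u\rangle].$$
It follows that $\mathbb E(Lu)(z)^2\le\mathbb EX^2\le(\sigma_{v_1}(z)+\varepsilon')^2$. Since $L$ has rank at most $d$, Lemma 7 gives
$$\mathbb E(Lu)(z^\star)\le\sqrt{d\,q[\sigma_{v_1}^2]}+\sqrt d\,\varepsilon'.$$

Together, these bounds prove Definition 4(b) with $\iota_\mu=2(d\sigma_{v_1}^2+D\sigma_Y^2)$. By Lemmas 6 and 9(ii), Definition 4(a) holds for the potential $4d\,H(v_1)+2\Phi$. Here the entropy satisfies $H(v_1)\le d\ln(5T)$. ∎

*Proof of the upper bound in Theorem 1.* Theorem 5 with $J=1$ and $B=\sqrt{\Gamma T}$ gives regret
$$\tilde O\big(d\sqrt T+\sqrt{dDT/\lambda}+\lambda\varepsilon T+\sqrt D\,\varepsilon'T\big).$$
Using either model in both roles, with $\lambda=1$, gives $U_1$ and $U_2$.

For $U_3$, let $\lambda_\star=(dD/(\varepsilon^2T))^{1/3}$. If $\lambda_\star\le d$, take $\lambda=\max\{1,\lambda_\star\}$. Otherwise $\sqrt d\,\varepsilon T\le(dD\varepsilon T^2)^{1/3}$, so $U_1\le U_3$. ∎

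## C. Regret Analysis for Hierarchies

### C.1. A Certificate for a Chain of Models

**Lemma 11.** *Let $V_1\subseteq\dots\subseteq V_M$ have dimensions at most $d_1\le\dots\le d_M$, with $M\le\log_2(4T)$. Let $\varepsilon_1\ge\dots\ge\varepsilon_M$, and let $0<\lambda_j\le d_j$ for $j\ge2$. The class of $f$ with $\|f\|\le1$ and $\mathrm{dist}(f,V_j)\le\varepsilon_j$ for all $j$ has a certificate with*
$$\Gamma=\tilde O\Big(d_1^2+\sum_{j\ge2}\frac{d_j^2}{\lambda_j}\Big),\qquad\Delta=\tilde O\Big(\sum_{j\ge2}\lambda_j\varepsilon_{j-1}+\sqrt{d_M}\,\varepsilon_M+\frac1T\Big).$$

*Proof.* Let $v_j$ be a best approximation of $f$ in $V_j$. Put $\theta_1=v_1$ and $\theta_j=v_j-v_{j-1}$ for $j\ge2$. Apply Lemma 9 with $D=d_M$, $c_j=d_j$ and $\lambda_1=1/2$.

*The noises are uniformly small.* For $j=1$, we have $\bar S_1=\mathbb E\,\mathrm{Cov}(\xi_1\mid Y_{\ge1})\preceq N_1$. Lemma 9(i) then gives $N_1\preceq2\tau^2I$, so $\mathbb E\|\xi_1\|\le2/T$.

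For $j\ge2$, Lemma 9(i) gives
$$\xi_j=\lambda_j\bar S_jN_j^{-1}\xi_j+\tau^2N_j^{-1}\xi_j.$$
Apply Lemma 9(iii) with $e=\theta_j$, for which $\|\theta_j\|\le2\varepsilon_{j-1}$, and average over $m\le j$. This gives $\mathbb E\|\xi_j\|\le2\mathsf K\lambda_j\varepsilon_{j-1}+1/T$. Thus
$$\beta:=\sum_j\mathbb E\|\xi_j\|\le2\mathsf K\sum_{j\ge2}\lambda_j\varepsilon_{j-1}+\frac{2M}T.$$

*Decomposition.* Write $\mathbb E_m=\mathbb E[\cdot\mid Y_{\ge m}]$ and $\mathbb E_{M+1}=\mathbb E$. Then
$$v_M-\mathbb Ev_M=(v_M-\mathbb E_1v_M)+\sum_{m=1}^Mw_m,\qquad w_m=(\mathbb E_m-\mathbb E_{m+1})v_M.$$
The first term equals $\sum_j(\mathbb E_1\xi_j-\xi_j)$, so its expected norm is at most $2\beta$.

*The increments.* Let $\zeta_m=\sum_{j>m}\xi_j$. Since $v_M=v_m+\sum_{j>m}Y_j-\zeta_m$,
$$w_m=(\mathbb E_m-\mathbb E_{m+1})v_m-(\mathbb E_m-\mathbb E_{m+1})\zeta_m.$$
The first term lies in $V_m$. Restrict all functions to the support of $q$, and apply Lemma 8 to $\zeta_m$ and $V_m$. The resulting projection satisfies
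$$Qw_m=-(\mathbb E_m-\mathbb E_{m+1})Q\zeta_m.$$

For $k\in\{m,m+1\}$, draw $Z$ afresh from the law of $z^\star$ given $Y_{\ge k}$. Then $Z\sim q$ and $\mathbb E[(\mathbb E_kQ\zeta_m)(z^\star)]=\mathbb E(Q\zeta_m)(Z)$. Lemma 8 therefore gives $\mathbb E(Qw_m)(z^\star)\le8\beta$.

The remaining part $(I-Q)w_m$ lies in a space of dimension at most $\ell d_m$, where $\ell=3+\log_2d_M$. Also, $|(I-Q)w_m|_q\le|w_m|_q$ and
$$\mathbb Ew_m(z)^2\le\mathrm{Var}(\mathbb E_mv_M(z))\le(\sigma_{Y_{\ge m}}(z)+\varepsilon_M)^2.$$
Apply Lemma 7, sum over $m$, and use the Cauchy–Schwarz inequality:
$$\mathbb E(f-\mathbb Ef)(z^\star)\le(2+8M)\beta+\big(2+M\sqrt{\ell d_M}\big)\varepsilon_M+\Big(\ell M\sum_md_m\,q[\sigma^2_{Y_{\ge m}}]\Big)^{1/2}.$$
Multiply $\Phi$ and $\iota_\mu$ from Lemma 9(ii) by $\ell M$. Since $\bar c_j\le Md_j$, the claim follows. ∎

### C.2. Polynomial Decay

For $0<\delta<1$, define
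$$h=\delta^{-1/\alpha},\qquad D_\star=\delta^{-2/(2\alpha-1)}\ge h.\tag{6}$$
At dimension $h$ the error reaches $\delta$, and at dimension $D_\star$ the amplified error does. In the three cases of (2), $\delta^{-\kappa(\alpha)}$ equals $hD_\star$, $D_\star^{3/2}$ and $h^2$ respectively. In every case it is at least $D_\star$.

**Lemma 12.** *If $\delta\ge1/T$ and $\delta^{-\kappa(\alpha)}\le T$, then $\mathcal F^\alpha$ has a certificate with $\Gamma=\tilde O(\delta^{-\kappa(\alpha)})$ and $\Delta=\tilde O(\delta)$. The constants do not depend on $\alpha$.*

*Proof.* For $\alpha\le1$, apply Lemma 10 to $V^{\lceil h\rceil}\subseteq V^{\lceil D_\star\rceil}$ with $\lambda=1$.

For $\alpha\ge1$, let $d_1<\dots<d_M$ be the consecutive powers of two from the first one at least $h$ to the first one at least $D_\star$. Apply Lemma 11 with $\varepsilon_j=d_j^{-\alpha}$ and $\lambda_j=\delta d_{j-1}^\alpha$.

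For $j\ge2$ we have $h\le d_{j-1}<D_\star$, so $\lambda_j\le\sqrt{d_{j-1}}$ is admissible. Moreover, $\lambda_j\varepsilon_{j-1}=\delta$ and $\sqrt{d_M}\,\varepsilon_M\le\delta$. Finally,
$$d_j^2/\lambda_j=4d_{j-1}^{2-\alpha}/\delta\le4\max\{h^2,D_\star^{3/2}\}=4\delta^{-\kappa(\alpha)},$$
and $d_1^2\le4h^2$ obeys the same bound. ∎

*Proof of Theorem 2(i).* For each power of two $\delta\in(1/B,1)$, let $\alpha_\delta$ solve $\delta^{-\kappa(\alpha_\delta)}=B\delta$. Apply Theorem 5 and Lemma 12 to these at most $\log_2T$ classes. The resulting learner has regret $\tilde O(B+T\delta)$ on $\mathcal F^{\alpha_\delta}$.

Given $\alpha$, let $\delta$ be the least power of two with $\delta\ge B^{-1/(1+\kappa(\alpha))}$. If $\delta\ge1$, the claim is trivial. Otherwise $\alpha\ge\alpha_\delta$, so $\mathcal F^\alpha\subseteq\mathcal F^{\alpha_\delta}$, and the bound follows. For $f\in V^1$, let $\alpha\to\infty$ and use $T/B\le B$. ∎

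## D. Lower Bounds

### D.1. A Hidden Cube

The hard instance hides one linear bandit among many blocks. The adversary prevents the learner from finding the block before it has essentially solved the problem inside it. The same instance is unusually well approximated in low dimension.

**Lemma 13.** *Let $k\ge2$ and $m\ge1$ be integers, let $n=mk$, and let $0<\Delta\le1/4$. There are a finite set $\mathcal Z$, a hierarchy, an adversary, a function $f_0\in V^1$ and a family $\mathcal G$ with the following properties.*

*(i) Every learner has regret above $nk/(3200\Delta)$ on $f_0$, or regret at least $\Delta T/20$ on some $f\in\mathcal G$.*

*(ii) Every $f\in\mathcal G$ belongs to $V^d$ for $d\ge4n$. For all $d$,*
$$\mathrm{dist}(f,V^d)\le C\Delta\ln^2(2n)\,\min\{1,\ k/d+d^{-1/2}\}.$$

*Proof.* Rewards are $\pm1$. There is a safe action of mean $0$, and there are actions $(j,a)$ with $j\in[m]$ and $a\in[-1,1]^k$. On the latter, $f_0=-\Delta/20$. For $j\in[m]$ and $s\in\{\pm1\}^k$, define
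$$f_{j,s}(j',a)=-\frac\Delta{20}+\mathbf 1\{j'=j\}\,\frac\Delta k\langle a,s\rangle.$$
These functions form $\mathcal G$.

Let $\mathbb P_j$ be the law of the interaction under $f_{j,s}$ with $s$ uniform, and let $\bar s_{t,j}$ be the posterior mean of $s$ under $\mathbb P_j$ before round $t$. This mean is a function of the past actions and rewards. The adversary offers the safe action and, for each $j$, all $(j,a)$ such that $a$ is a vertex of
$$\{a\in[-1,1]^k:\langle a,\bar s_{t,j}\rangle=0\}.$$
Only finitely many histories can occur, so we may take $\mathcal Z$ to be finite.

*Proof of (i).* Under $\mathbb P_j$, every offered action has conditional mean reward equal to its value under $f_0$. The history therefore has the same law under every $\mathbb P_j$ as under $f_0$. In particular, the learner's expected reward under $\mathbb P_j$ is at most $0$ in each round.

Suppose that the regret on $f_0$ is at most $nk/(3200\Delta)$. Then some block $j$ is played at most $k^2/(160\Delta^2)$ times in expectation, under $f_0$ and hence under $\mathbb P_j$. Fix this block.

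Flipping one sign of $s$ changes the means in the block by at most $2\Delta/k$. It thus contributes Kullback–Leibler divergence at most $5\Delta^2/k^2$ per play. By Pinsker's and Jensen's inequalities, the total variation distance between the two laws of the history, averaged over $s$, is at most $1/8$.

Let $\sigma\in\{\pm1\}^k$ be a sign vector of $\bar s_{t,j}$. It is a function of the history, so $\mathbb E[\sigma_i\sigma_{i'}s_is_{i'}]\le1/8$ for $i\ne i'$. Hence $\mathbb E\langle\sigma,s\rangle^2\le k+k^2/8$, and $\mathbb E|\langle\sigma,s\rangle|\le0.8k$.

Let $I_\pm=\{i:s_i\sigma_i=\pm1\}$. Choose $x,y\in[0,1]$ with $\max\{x,y\}=1$ and
$$x\sum_{i\in I_+}|(\bar s_{t,j})_i|=y\sum_{i\in I_-}|(\bar s_{t,j})_i|.$$
The vector $a$ equal to $xs$ on $I_+$ and $ys$ on $I_-$ lies in the offered polytope. It satisfies
$$\langle a,s\rangle\ge\min\{|I_+|,|I_-|\}=(k-|\langle\sigma,s\rangle|)/2.$$
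Some vertex does at least as well. The best offered action therefore has expected value at least $\Delta/10-\Delta/20$ in every round, which proves (i).

*Proof of (ii).* For each power of two $b$, we construct a space $W_b$ of dimension at most $b$ that approximates the functions $f_{j,s}-f_0$. All its elements vanish on the safe action.

If $b\ge n$, let $W_b$ consist of all functions that are linear in $a$ on each block. If $b<k$, let $W_b=\{0\}$, which has error at most $\Delta$.

Otherwise, put $p=\min\{k,\lfloor b/k\rfloor\}$ and $r=\lfloor b/(kp)\rfloor$. We use a hashing sketch in the style of Kane and Nelson (2014). Draw independent uniform labels $\pi(j,i)\in[p]$ and vectors $x_j\in\{\pm r^{-1/2}\}^r$.

Note that $k/p\ge1$. By Chernoff and union bounds, there is an outcome such that, for all $j\ne j'$,
$$\#\{i:\pi(j,i)=\pi(j',i)\}\le C\frac kp\ln(2n),\qquad|\langle x_j,x_{j'}\rangle|\le C\sqrt{\frac{\ln(2n)}r}.$$
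Let $W_b$ be spanned by the $kpr\le b$ coordinates of
$$\phi(j,a)=x_j\otimes\sum_{i=1}^ka_i\,e_i\otimes e_{\pi(j,i)}.$$
The function $\frac\Delta k\langle\phi(\cdot),\phi(j,s)\rangle$ equals $f_{j,s}-f_0$ on block $j$. On the other blocks it has absolute value at most $C\Delta\ln^2(2n)/(p\sqrt r)$. Also, $p\sqrt r\ge\frac12\min\{b/k,\sqrt b\}$.

Finally, set $V^d=\mathrm{span}(f_0)+\sum_{b\le d/2}W_b$. These spaces are nested and have dimension at most $d$. For $d\ge2$ the largest $b$ used exceeds $d/4$, and for $d=1$ the error is at most $\Delta$. This proves (ii). ∎

### D.2. Proof of Theorem 2(ii)

Choose $\delta$ with $\delta^{-1-\kappa(\alpha)}=3200B$, and define $h$ and $D_\star$ by (6). In the three cases of (2), respectively, let
$$(k_0,n_0)=(h,D_\star),\qquad(\sqrt{D_\star},D_\star),\qquad(h,h).$$
Then $k_0n_0=\delta^{-\kappa(\alpha)}$. For $d\le n_0$, we claim that
$$\delta\min\{1,k_0/d\}\le d^{-\alpha}\qquad\text{and}\qquad\delta d^{-1/2}\le d^{-\alpha}.\tag{7}$$
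The second inequality is equivalent to $d\le D_\star$. The first holds in each case:

- If $\alpha\le1$, then $\min\{1,h/d\}\le(h/d)^\alpha$.
- If $1\le\alpha\le2$, then $\delta k_0/d=D_\star^{1-\alpha}/d\le d^{-\alpha}$.
- If $\alpha\ge2$, then $d\le h$.

Apply Lemma 13 with $k=2\lceil k_0\rceil$ and $m=\lceil n_0/k\rceil$, so that $k\le4k_0$ and $n_0\le n\le5n_0$. Take $\Delta=c_\alpha\delta/\ln^2(2n)$.

For $d\le20n_0$, the inequalities (7) continue to hold up to a factor depending only on $\alpha$. For larger $d$ the error is zero. Hence $\mathcal G\subseteq\mathcal F^\alpha$ when $c_\alpha$ is small enough.

Since $nk/(3200\Delta)\ge B$, a learner with regret at most $B$ on $f_0$ has regret at least
$$\Delta T/20=\tilde\Omega\big(TB^{-1/(1+\kappa(\alpha))}\big)$$
on some $f\in\mathcal G$. ∎

### D.3. Proof of the Lower Bound in Theorem 1

Let $\delta=\min\{T,U_1,U_2,U_3\}/(4T)$. If $\delta\sqrt T<8$, use the standard $\Omega(\sqrt T)$ bound for two actions with opposite means, which lie in a one-dimensional model. Assume from now on that $\delta\sqrt T\ge8$.

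We apply Lemma 13 with $V_1=V^d$, $V_2=V^D$ and $\Delta=c\delta/\ln^2(2n)$. It suffices to choose $k$ and $m$ so that $nk\ge c\delta^2T$ and each model meets its error bound. A model of dimension $d'$ meets its bound if $d'\ge4n$. It also does so if $\delta\min\{1,k/d'+d'^{-1/2}\}$ is at most three times that bound.

1. If $d\ge\delta\sqrt T$, take $m=1$ and $k=\lfloor d/4\rfloor$. Otherwise $U_1\ge4\delta T$ gives $\varepsilon\ge\delta/\sqrt d$, and we continue.
2. If $\varepsilon'\ge\delta/\sqrt D$, take $k=2$ and $m=T$. Otherwise $U_2\ge4\delta T$ gives $D\ge\delta\sqrt T$, and we continue.
3. If $\varepsilon\ge\delta$, take $m=1$ and $k=\lfloor D/4\rfloor$.
4. Otherwise $U_3\ge4\delta T$ gives $dD\varepsilon\ge\delta^3T$. Take $k=\max\{2,\lfloor d\varepsilon/(4\delta)\rfloor\}$ and $m=\lfloor D/(4k)\rfloor$. Then $D/8\le n\le D/4$ and $k\ge d\varepsilon/(8\delta)$, and also $\delta(k/d+d^{-1/2})\le3\varepsilon$.

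In each case, Lemma 13(i) gives regret at least $\min\{nk/(3200\Delta),\Delta T/20\}=\tilde\Omega(\delta T)$. ∎
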